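# On the curse of dimensionality in supervised learning with missing values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imputing missing values by a constant before learning is known to be consistent, but the number of samples this requires is poorly understood. The target consists of $2^d$ regression functions, one per pattern, and existing rates either grow with the number of patterns or impose a structure on these functions. Here we impose no structure on the regression function. We suppose that the covariates are weakly dependent and that each entry is lost with a fixed probability, on top of possibly informative missingness. We prove that the Bayes predictor is then within $\varepsilon$ of a sum of interactions of order $O(\log^2(1/\varepsilon))$ in the constant-imputed variables, whatever the dimension $d$. For discrete or binned covariates, least squares after constant imputation therefore reaches excess risk $\varepsilon$ with $d^{O(\log^2(1/\varepsilon))}$ samples and operations. The same problem with complete data requires exponentially many samples. The order $\log^2(1/\varepsilon)$ cannot be lowered. Multiple imputation from the true conditional law reduces it to $\log(1/\varepsilon)$, and the resulting sample size $d^{\Theta(\log(1/\varepsilon))}$ is minimax optimal.

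## 1 Introduction

In a table with many columns, almost every row has missing entries, and most rows have a pattern of missingness found in no other row. A common response is to fill the gaps with a constant and run a flexible learner. Another is to use trees that treat "missing" as one more value.

Josse et al. (2019) justified this practice asymptotically. A universally consistent learner eventually recognizes the imputed value, and so converges to the Bayes predictor on incomplete data. They also observed that this predictor is made of $2^d$ submodels, found in simulations that better imputations save samples, and left the finite-sample theory open. Their argument lets the learner discover each pattern separately. It therefore says nothing about a test row whose pattern was never seen in training, which is the usual case when $d$ is large.

It is natural to expect the worst here. One unrestricted regression function of $d$ variables already suffers from the curse of dimensionality, and there are now $2^d$ of them. We show that, for weakly dependent covariates, the opposite happens: independent losses make the whole collection simple, however complicated the complete-data regression function is. Missing values can only raise the Bayes risk, but they make it exponentially easier to attain.

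Section 2 sets the notation and reviews earlier work. Section 3 gives the assumptions and the learning procedures. Section 4 contains the results. The main one, Theorem 1, states that interactions of order $k$ in the constant-imputed variables approximate the Bayes predictor with error $e^{-c\sqrt k}$, uniformly in the dimension and in the response. It yields a sample size that is polynomial in $d$ at each accuracy and quasi-polynomial overall, without any knowledge of the covariate law. We then measure what a good imputation adds: it turns $\sqrt k$ into $k$, and constant imputation provably cannot do so (Theorem 2). Finally, a minimax lower bound (Theorem 3) shows that constant imputation is uniformly consistent in exactly the range of dimensions where some method is.

## 2 Definitions, problem setting, prior art

**Notation.** Vectors are in bold, and $C$ is a universal constant whose value may change.

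### 2.1 Supervised learning with missing values

Let $\mathbf X=(X_1,\dots,X_d)$ be the covariates and $Y$ a square-integrable response. We observe $\widetilde{\mathbf X}$, in which some coordinates are replaced by $\mathtt{NA}$. Training and test pairs $(\widetilde{\mathbf X},Y)$ are i.i.d. For the square loss, the Bayes predictor and the excess risk of an estimate $\hat f$ built from $n$ pairs are

$$\widetilde f^\star(\widetilde{\mathbf X})=\mathbb E[Y\mid\widetilde{\mathbf X}],\qquad \mathcal R(\hat f)=\mathbb E\big[(\hat f(\widetilde{\mathbf X})-\widetilde f^\star(\widetilde{\mathbf X}))^2\big].$$

Unless stated otherwise, each covariate takes at most $K$ values, possibly after binning. Continuous covariates are treated in Section 4.1.

Let $\mathcal V_k$ be the space of *interactions of order $k$*, that is, sums of functions that each depend on at most $k$ coordinates of an incomplete vector. Its dimension is at most $(1+Kd)^k$.

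### 2.2 Background on convergence rates

Le Morvan et al. (2021) extended the consistency of constant imputation to all mechanisms and to almost all imputation functions; see also Bertsimas et al. (2021). These results give no rate.

For linear models, Le Morvan et al. (2020) and Ayme et al. (2022) obtain bounds that scale with $2^d$ or with the complexity of the pattern distribution. Ayme et al. (2023) show that zero imputation acts as a ridge penalty. In nonparametric models, Sell et al. (2024) assume that many terms of an analysis-of-variance decomposition vanish. Ma et al. (2025) allow any mechanism, and assume that the patterns fall into cells on which the Bayes predictor has a compositional structure. In all these works the simplicity of the target is an assumption. Below, it is a consequence of the missingness.

### 2.3 Background on low-order approximation

For independent covariates, deleting each coordinate with probability $p$ multiplies the variance of every interaction of order $k$ by $(1-p)^k$ (see O'Donnell, 2014). In that special case our upper bounds are elementary, and the estimator is the low-degree algorithm of Linial et al. (1993). With dependent covariates, the Bayes predictor must also reconstruct the missing entries from the observed ones. This creates interactions of every order, even when $Y=X_1$.

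The closest work for dependent laws is that of Chandrasekaran et al. (2026). They consider laws on $\{\pm1\}^d$ whose conditionings satisfy a Poincaré inequality. They prove that a function orthogonal to the polynomials of degree below $k$ keeps at most a fraction $(1-p)^{ck^\beta}$ of its variance under deletion, with $\beta=1$ under further conditions. Their method descends from Klartag and Putterman (2023); see Bizeul (2027) for approximation under strongly log-concave laws. Lemma 1 below is a version of their decay theorem for incomplete vectors, and we do not claim that phenomenon as new.

Decay shows that high-order inputs are forgotten. We need to show that the output is of low order, to high accuracy. The general criterion of Chandrasekaran et al., based on noise sensitivity, gives an order polynomial in $1/\varepsilon$. Reaching the optimal order $\log^2(1/\varepsilon)$ is the main technical contribution of this paper.

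## 3 Missingness mechanism and learning procedures

### 3.1 Independent losses and weak dependence

For an incomplete vector $\mathbf W$, let $\mathbf W^u$ be obtained by keeping each coordinate with probability $u$ and setting it to $\mathtt{NA}$ otherwise. These choices are independent of one another and of $(\mathbf W,Y)$.

**Assumption 1 (Missingness pattern).** *There are an incomplete vector $\mathbf W$ and a rate $p\in(0,1)$ such that $\widetilde{\mathbf X}=\mathbf W^q$, where $q=1-p$.*

The choice $\mathbf W=\mathbf X$ gives values missing completely at random (MCAR). In general, $\mathbf W$ carries the informative part of the missingness, and $Y$ may depend on its pattern in any way. For instance, suppose that given $(\mathbf X,Y)$ the entries are missing independently with unknown probabilities $\pi_j(X_j)\ge p$. This mechanism is missing not at random, and it satisfies Assumption 1 with $W_j$ missing with probability $(\pi_j(X_j)-p)/q$.

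**Assumption 2 (Weak dependence).** *There is $\eta\ge0$ such that, for all $u\in(0,1)$, all values $\mathbf w$ of $\mathbf W^u$, and all functions $h_j$ vanishing at $\mathtt{NA}$,*

$$\operatorname{Var}\Big(\sum_{j:\,w_j=\mathtt{NA}}h_j(W_j)\,\Big|\,\mathbf W^u=\mathbf w\Big)\le(1+\eta)\sum_{j:\,w_j=\mathtt{NA}}\mathbb E\big[h_j(W_j)^2\mid \mathbf W^u=\mathbf w\big].$$

This is a form of spectral independence (Anari et al., 2020). It only constrains variances of additive functions, and it does not involve $Y$. Individual correlations may be large, as the following examples show.

**Proposition 1.** *Suppose that the $W_j$ are independent given $\mathbf X$, and that the conditional law of $W_j$ depends only on $X_j$. This allows any binning and any self-masking. Then Assumption 2 holds in each of the following cases.*

1. *$\mathbf X$ consists of independent blocks of size at most $r$. Then $1+\eta=r$.*
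2. *$\mathbf X$ is a Markov chain whose transition densities lie in $[\delta c,c]$ for some $c,\delta>0$. Then $1+\eta=(1+\sqrt{1-\delta})/(1-\sqrt{1-\delta})$.*
3. *$\mathbf X\in[-1,1]^d$ has law proportional to $e^{\mathbf x^\top J\mathbf x/2}\prod_j\nu_j(dx_j)$, with $J\succeq0$ and operator norm $\|J\|<1$. Then $1+\eta=1/(1-\|J\|)$.*
4. *$\mathbf X$ is Gaussian with a covariance matrix of condition number $\kappa$, the bins are intervals, and the pattern of $\mathbf W$ is independent of $\mathbf X$. Then $1+\eta=\kappa$.*

The proof is in Appendix B. Our upper bounds depend on $p$ and $\eta$ only through

$$\gamma=\frac{p^{1+\eta}}{1+\eta}.$$

### 3.2 Least squares after imputation

**Constant imputation.** In both training and test sets, replace $\mathtt{NA}$ by a constant that is not a possible observed value. Let $\hat f_{\rm CI}$ be the least-squares fit over interactions of order $k$ in the imputed variables, clipped to $[-1,1]$. The imputation is invertible coordinate by coordinate, so this is least squares over $\mathcal V_k$.

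The space $\mathcal V_k$ is also the linear span of the trees of depth $k$, whether they split the imputed variables or use the "missing incorporated in attribute" splits of Twala et al. (2008). Indeed, each leaf involves at most $k$ coordinates, and products of at most $k$ threshold indicators span $\mathcal V_k$.

**Multiple imputation.** Suppose that the law of $\mathbf W$ given $\widetilde{\mathbf X}$ is known. When $\mathbf W=\mathbf X$, this is the imputation law of Theorem 2 in Josse et al. (2019). Let $\hat f_{\rm MI}$ be the clipped least-squares fit over the functions $\mathbb E[h(\mathbf W)\mid\widetilde{\mathbf X}]$, $h\in\mathcal V_k$. Each feature is thus averaged over imputations before fitting.

For both procedures we use Theorem 11.3 of Györfi et al. (2002). It states that, if $|Y|\le1$, the clipped least-squares estimate over a linear space $\mathcal F$ satisfies

$$\mathcal R(\hat f)\le C\,\frac{\dim(\mathcal F)\log(en)}{n}+8\inf_{h\in\mathcal F}\mathbb E\big[(h(\widetilde{\mathbf X})-\widetilde f^\star(\widetilde{\mathbf X}))^2\big].\tag{1}$$

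## 4 Convergence rates of imputation procedures

All proofs for this section are in Appendix A.

### 4.1 Constant imputation escapes the curse of dimensionality

**Theorem 1.** *Grant Assumptions 1 and 2. For every square-integrable $Y$ and every $k\ge0$,*

$$\inf_{h\in\mathcal V_k}\mathbb E\big[(\widetilde f^\star(\widetilde{\mathbf X})-h(\widetilde{\mathbf X}))^2\big]\le16\,e^{-\sqrt{\gamma k}/7}\,\operatorname{Var}(Y).$$

The bound involves neither $d$ nor $K$. One ensemble of trees, of a depth independent of the dimension, approximates the $2^d$ submodels on average over the patterns. Combining the theorem with (1) gives the following rate.

**Corollary 1.** *If in addition $|Y|\le1$, then*

$$\mathcal R(\hat f_{\rm CI})\le C\,\frac{(1+Kd)^k\log(en)}{n}+128\,e^{-\sqrt{\gamma k}/7}.\tag{2}$$

*For $\varepsilon<1/2$, the choice $k=\lceil49\gamma^{-1}\log^2(256/\varepsilon)\rceil$ gives excess risk at most $\varepsilon$ with $(1+Kd)^{C\gamma^{-1}\log^2(1/\varepsilon)}$ samples and arithmetic operations.*

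**Outline of the proof.** We first bound the mixed differences of every order of a conditional expectation, using only Assumption 2. This settles the case where a fraction of order $1/\ell$ of the entries is observed: order $\ell$ then gives error $4^{-\ell}$. In general, we condition on all the observed entries except a fraction of order $1/\ell$, which brings us back to that case. The local approximations obtained in this way have coefficients that depend arbitrarily on the conditioning. However, they have unbiased estimates based on slightly fewer entries, and such a deletion nearly erases any function orthogonal to $\mathcal V_k$ once $k$ is of order $\ell^2$.

**Always-observed covariates.** Let $Z$ be an always-observed discrete variable, and suppose that both assumptions hold conditionally on $Z$. Applying Theorem 1 to each value of $Z$ gives the same bound for sums of functions of $Z$ and $k$ other covariates. This covers mechanisms that are missing at random, with rates in $[p,1]$ depending arbitrarily on $Z$.

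**Continuous covariates.** Suppose that Assumption 2 holds along a refining sequence of binnings that generates the Borel sets, as in Proposition 1. By martingale convergence, Theorem 1 then holds for the unbinned vector, with no smoothness assumption. If the marginals have no atoms, any imputation constant identifies the missing entries almost surely, including the mean. A rate requires some regularity, but the regularity constant may be any power of $d$.

**Corollary 2.** *Let $\mathbf X$ be a centred Gaussian vector with unit variances and condition number $\kappa$. Let its entries be missing independently of one another and of $(\mathbf X,Y)$, with probabilities at least $p$. Suppose that $|Y|\le1$ and that $f^\star(\mathbf x)=\mathbb E[Y\mid\mathbf X=\mathbf x]$ is $L$-Lipschitz. There is a binning with $K\le C(1+\kappa L^2d/\varepsilon)$ for which the excess risk of $\hat f_{\rm CI}$ over the unbinned Bayes predictor is at most $\varepsilon$ plus the right-hand side of (2), with $\gamma=p^\kappa/\kappa$.*

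### 4.2 Multiple imputation needs fewer interactions

The next bound follows directly from the decay inequality discussed in Section 2.3.

**Proposition 2.** *Grant Assumptions 1 and 2. Then*

$$\inf_{h\in\mathcal V_k}\mathbb E\Big[\big(\widetilde f^\star(\widetilde{\mathbf X})-\mathbb E[h(\mathbf W)\mid\widetilde{\mathbf X}]\big)^2\Big]\le e^{-\gamma(k+1)}\operatorname{Var}(Y).$$

*Hence, if $|Y|\le1$, the estimate $\hat f_{\rm MI}$ reaches excess risk $\varepsilon<1/2$ with $(1+Kd)^{C\gamma^{-1}\log(1/\varepsilon)}$ samples.*

The difference between $k$ here and $\sqrt k$ in Theorem 1 is real. It appears in a very simple model.

**Example 1.** Fix $\eta>0$, $\lambda=\sqrt{\eta/2}$ and $d\ge\eta$. Let $Y$ be a uniform sign. Given $Y$, let the $X_j$ be independent signs with mean $\lambda Y/\sqrt d$. Take $\mathbf W=\mathbf X$.

**Theorem 2.** *Example 1 satisfies Assumptions 1 and 2. Suppose that, in this example, constants $A$ and $c$ satisfy*

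$$\inf_{h\in\mathcal V_k}\mathbb E\big[(\widetilde f^\star(\widetilde{\mathbf X})-h(\widetilde{\mathbf X}))^2\big]\le A\,e^{-c\sqrt k}\qquad\text{for all $k$ and $d$.}$$

*Then $c\le\pi\sqrt{2/(\eta q)}$.*

Thus, for any $\eta>0$, no order $o(\log^2(1/\varepsilon))$ suffices after constant imputation uniformly in $d$. Order $O(\log(1/\varepsilon))$ always suffices after multiple imputation.

### 4.3 No procedure does much better

**Theorem 3.** *Let $\mathbf X$ consist of $m$ independent uniform signs, each repeated $r$ times, so that $d=mr$ and $\eta=r-1$. Let each entry be lost independently with probability $p\in[0,1)$. If $n\le\binom mk/16$, then for every learning procedure there is a function $f^\star$ with values in $\{\pm1\}$ such that, for $Y=f^\star(\mathbf X)$,*

$$\mathcal R(\hat f)\ge\tfrac14(1-p^r)^k.$$

*This holds even if the procedure knows the law of $\mathbf X$ and sees complete training covariates.*

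**Complete data.** Take $p=0$, $r=1$ and $k=\lfloor d/2\rfloor$. An excess risk below $1/4$ then requires more than $2^d/(16(d+1))$ samples. This is the curse that Corollary 1 removes.

**Optimal exponent.** If $p^r\le1/2$, then $(1-p^r)^k\ge4^{-kp^r}$. For small $\varepsilon$ and large $d$, excess risk $\varepsilon$ therefore requires $\log n\gtrsim p^{-(1+\eta)}\log(1/\varepsilon)\log d$. Proposition 2 matches this up to a factor of order $1+\eta$.

**Uniform consistency.** Fix $K\ge2$, $p\in(0,1)$ and $\eta$, and let $d$ grow with $n$. If $\log d/\log n\to0$, take $k=\lfloor\log n/(2\log(1+Kd))\rfloor$ in (2). The excess risk of constant imputation then tends to zero uniformly over all laws satisfying the assumptions with $|Y|\le1$. Otherwise $d\ge n^c$ along a subsequence for some $c>0$, and Theorem 3 with $r=1$ and a fixed $k>1/c$ shows that no procedure is uniformly consistent.

**Role of weak dependence.** With $r=\lceil2\log m/\log(1/p)\rceil$ and $k=\lfloor m/2\rfloor$, Theorem 3 requires $2^{\Omega(d/\log d)}$ samples for a constant excess risk. Assumption 2 therefore cannot be dropped.

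## 5 Discussion and conclusion

For weakly dependent covariates subject to independent losses, we draw three conclusions.

- Neither the $2^d$ patterns nor the complexity of the regression function prevents learning. Constant imputation followed by least squares needs polynomially many samples at each accuracy, even when part of the missingness is informative (Corollary 1).
- Tree ensembles of depth $O(\log^2(1/\varepsilon))$ are expressive enough in every dimension, and this depth cannot be reduced in general (Theorems 1 and 2).
- A correct imputation law lowers the required order to $\log(1/\varepsilon)$, which gives the optimal sample size. It does not enlarge the range of dimensions in which uniform consistency is possible (Proposition 2 and Theorem 3).

These results have limits. The constants are large, and we analyse least squares over all shallow trees, not greedy tree growth. Covariates driven by a strong common factor have an $\eta$ that grows with $d$, and the bounds are then uninformative. Finally, Theorem 2 concerns the order of interaction and not every possible learner. When the covariate law is unknown, the minimax exponent of $d$ is located only between $\log(1/\varepsilon)$ and $\log^2(1/\varepsilon)$.

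## A Proofs of Section 4

### A.1 Incomplete vectors as random sets

We identify an incomplete vector with the set of its observed entries $a=(j,x)$. A *process* is a random subset $\Xi$ of a fixed finite set. Let $\Omega=\{T:\mathbb P(T\subset\Xi)>0\}$. Functions are defined on $\Omega$, and sums are restricted so that all sets involved lie in $\Omega$. We write $+$ for disjoint union and $-$ for set difference.

The monomials $e_T(w)=\mathbb 1_{T\subset w}$, $T\in\Omega$, form a basis of the functions on $\Omega$. Those with $|T|\le k$ span $\mathcal V_k$. For $T$ disjoint from $w$, put

$$\nabla_TH(w)=\sum_{S\subset T}(-1)^{|T-S|}H(w+S).$$

Give the entries i.i.d. uniform labels in $[0,1]$, independent of everything else. The *$u$-thinning* $\Xi^u$ is the set of elements of $\Xi$ with label at most $u$. For $u<v$, the set $\Xi^u$ is a $(u/v)$-thinning of $\Xi^v$. Given $\Xi^v$, it is independent of $Y$ and of the higher levels.

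For $u\in[0,1)$ and $w\in\Omega$, define the process $\Xi_{u,w}$ by

$$\mathbb P(\Xi_{u,w}=z)\propto\mathbb P(\Xi=w+z)(1-u)^{|z|}.\tag{3}$$

This is the law of $\Xi-w$ given $\Xi^u=w$ when $u>0$, and given $w\subset\Xi$ when $u=0$. For $0<u<1$, the function $\mu_u(w)=\mathbb P(\Xi^u=w)$ is positive on $\Omega$, and

$$\mu_u(w+T)=\Big(\frac u{1-u}\Big)^{|T|}\mu_u(w)\,\mathbb P(T\subset\Xi_{u,w}).\tag{4}$$

Call $\Xi$ *weakly dependent* if, for all $u$, $w$ and real numbers $h_a$,

$$\operatorname{Var}\Big(\sum_{a\in\Xi_{u,w}}h_a\Big)\le(1+\eta)\,\mathbb E\sum_{a\in\Xi_{u,w}}h_a^2.$$

Assumption 2 says that $\mathbf W$ is weakly dependent, the case $u=0$ following by continuity. By (3), $(\Xi_{u,w})_{t,w'}$ has the law of $\Xi_{u+t-ut,\,w+w'}$. Hence weak dependence passes from $\Xi$ to every $\Xi_{u,w}$.

### A.2 Decay of high-order functions

The following argument monitors a Rayleigh quotient along a localization scheme (Chen and Eldan, 2022), in the manner of Klartag and Putterman (2023) and Chandrasekaran et al. (2026). Its second step is a Bochner identity of the kind used by Boudou et al. (2006).

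**Lemma 1.** *Let $\Xi$ be weakly dependent and $0<v\le1$. Suppose that $\mathbb E[g(\Xi^v)h(\Xi^v)]=0$ for all $h\in\mathcal V_k$. Then, for $0<u<v$,*

$$\mathbb E\big[\mathbb E[g(\Xi^v)\mid\Xi^u]^2\big]\le\exp\Big(-(k+1)\int_u^v\frac{(1-x)^\eta}{x}\,dx\Big)\,\mathbb E[g(\Xi^v)^2].\tag{5}$$

*Moreover, if $v<1$, every function $H$ satisfies*

$$\operatorname{Var}H(\Xi^v)\le(1-v)^{-\eta}\,\mathbb E\sum_{a\in\Xi^v}\big(\nabla_aH(\Xi^v-a)\big)^2.\tag{6}$$

*Proof.* Let $g_u(w)=\mathbb E[g(\Xi^v)\mid\Xi^u=w]$. Inner products are taken in $L^2(\mu_u)$. Define

$$\mathsf D\phi(w)=\sum_{a\in w}\nabla_a\phi(w-a),\qquad \mathsf B\phi(w)=\sum_{a\notin w}\frac{\mu_u(w+a)}{\mu_u(w)}\nabla_a\phi(w).$$

Summation by parts gives

$$\mathcal E(\phi,\phi'):=\sum_{w,\,a\notin w}\mu_u(w+a)\nabla_a\phi(w)\nabla_a\phi'(w)=\langle(\mathsf D-\mathsf B)\phi,\phi'\rangle.$$

Put $\psi(u)=\|g_u\|^2$ and $E(u)=\mathcal E(g_u,g_u)$.

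*First derivative.* As functions of $(u,w)$, both $\mu_u$ and $\mu_ug_u$ are linear combinations of the functions $\mathbb 1_{w\subset z}(u/v)^{|w|}(1-u/v)^{|z|-|w|}$. Both therefore solve

$$u\,\partial_u\rho(w)=|w|\rho(w)-\sum_{a\notin w}\rho(w+a).$$

It follows that $u\,\partial_ug_u=-\mathsf Bg_u$ and that, for a fixed function $\phi$,

$$u\,\partial_u\sum_w\mu_u(w)\phi(w)=\sum_{w,\,a\notin w}\mu_u(w+a)\nabla_a\phi(w).\tag{7}$$

Since $\nabla_a(g_u^2)-2g_u\nabla_ag_u=(\nabla_ag_u)^2$, we obtain $u\psi'=E$.

*Second derivative.* Write $E=\sum_w\mu_u(w)\Gamma(w)$, where $\Gamma(w)=\sum_{a\in w}(\nabla_ag_u(w-a))^2$. For distinct $a,b\notin w$, set

$$x=\nabla_ag_u(w),\quad y=\nabla_bg_u(w),\quad x'=\nabla_ag_u(w+b),\quad y'=\nabla_bg_u(w+a).$$

Let $\sum^*$ denote the sum over such triples $(w,a,b)$ with weights $\mu_u(w+a+b)$. By (7), the variation of $\mu_u$ contributes $E+\sum^*(x'^2-x^2)$ to $uE'$. Since $x'-x=y'-y$, symmetrizing in $(a,b)$ turns this into

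$$E+\sum\nolimits^*(x'y'-xy)=\|\mathsf Dg_u\|^2-\sum\nolimits^*xy.$$

The variation of $g_u$ contributes $-2\langle(\mathsf D-\mathsf B)g_u,\mathsf Bg_u\rangle$. Therefore

$$uE'=\|(\mathsf D-\mathsf B)g_u\|^2+\|\mathsf Bg_u\|^2-\sum\nolimits^*xy.$$

The first term is at least $E^2/\psi$ by the Cauchy–Schwarz inequality. Let $\theta=u/(1-u)$ and $h_a=\nabla_ag_u(w)$. By (4) and weak dependence, the last two terms together equal

$$-\theta^2\sum_w\mu_u(w)\Big\{\operatorname{Var}\Big(\sum_{a\in\Xi_{u,w}}h_a\Big)-\mathbb E\sum_{a\in\Xi_{u,w}}h_a^2\Big\}\ \ge\ -\eta\theta E.$$

The function $\psi$ is rational and nondecreasing. It is thus either identically zero, a trivial case, or positive on $(0,v)$. In the latter case, $\Lambda=E/\psi=u\psi'/\psi$ satisfies $u\Lambda'=uE'/\psi-\Lambda^2\ge-\eta\theta\Lambda$. Hence $(1-u)^{-\eta}\Lambda(u)$ is nondecreasing.

*Behaviour at zero.* Expanding $(1-u/v)^{|z|-|w|}$ gives

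$$\mu_u(w)g_u(w)=\sum_{T\supset w}(-1)^{|T-w|}(u/v)^{|T|}\,\mathbb E[g(\Xi^v)e_T(\Xi^v)]=O\big(u^{\max(k+1,|w|)}\big).$$

As $\mu_u(w)\sim u^{|w|}\mathbb P(w\subset\Xi)$, we get $\psi(u)=O(u^{k+1})$. The limit $\Lambda(0+)$ is the order of vanishing of $\psi$, so it is at least $k+1$. Consequently

$$\Lambda(u)\ge(k+1)(1-u)^\eta.$$

Integrating $(\log\psi)'=\Lambda/u$ and using $\psi\le\mathbb E[g(\Xi^v)^2]$ proves (5). Taking $k=0$, $g=H-\mathbb EH(\Xi^v)$ and $u\uparrow v$ proves (6). ∎

### A.3 Mixed differences of a conditional expectation

Let $s=1/(2(1+\eta))$. Call a process *sparse* if it is an $s'$-thinning of a weakly dependent process, with $0<s'\le s$. Bernoulli's inequality gives $(1-s)^{-\eta}\le2$, so sparse processes satisfy (6) with constant 2.

Sparsity is preserved by the conditionings (3). Indeed, $(\Xi^{s'})_{t,w}$ is a thinning of $\Xi_{s't,w}$ at rate $s'(1-t)/(1-s't)\le s'$.

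For a process $\Xi$ and a function $H$, define

$$I_j(H)=\mathbb E\sum_{T\subset\Xi,\ |T|=j}\big(\nabla_TH(\Xi-T)\big)^2,$$

$$\alpha_T(H)=\mathbb E[\nabla_TH(\Xi-T)\mid T\subset\Xi],\qquad A_j(H)=\sum_{|T|=j}\mathbb P(T\subset\Xi)\,\alpha_T(H)^2.$$

The $\alpha_T$ are analogues of Appell coefficients, and of the chaos coefficients of a Poisson process (Last and Penrose, 2011). On monomials,

$$\alpha_T(e_S)=\mathbb 1_{T\subset S}\,\frac{\mathbb P(S\subset\Xi)}{\mathbb P(T\subset\Xi)}.\tag{8}$$

This matrix is triangular with unit diagonal. Hence $H\mapsto(\alpha_T(H))_T$ is a bijection, and it maps $\mathcal V_\ell$ onto the families supported on $|T|\le\ell$.

**Lemma 2.** *Let $\Xi$ be sparse.*

1. *For all $H$ and $j$, we have $I_j(H)\le A_j(H)+2(j+1)I_{j+1}(H)$.*
2. *For a function $f$, let $\beta_T=\sum_{S\subset T}(-1)^{|T-S|}\,\mathbb E[f(\Xi)\mid S\subset\Xi]$. Then, for all $m$,*

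$$\sum_{|T|=m}\mathbb P(T\subset\Xi)\,\beta_T^2\le2^m\,m!\ \mathbb E[f(\Xi)^2].$$

*Proof.* For the first claim, apply (6) with constant 2 to the function $\nabla_TH$ and the sparse process $\Xi_{0,T}$. Multiply by $\mathbb P(T\subset\Xi)$ and sum over $|T|=j$. Each set of size $j+1$ appears $j+1$ times. Iterating the resulting inequality gives

$$\mathbb E[H(\Xi)^2]=I_0(H)\le\sum_j2^jj!\,A_j(H).\tag{9}$$

For the second claim, we use the identity

$$\mathbb E[f(\Xi)H(\Xi)]=\sum_T\mathbb P(T\subset\Xi)\,\beta_T\,\alpha_T(H).\tag{10}$$

It suffices to check it for $H=e_S$. By (8) and Möbius inversion, the right-hand side is then $\mathbb P(S\subset\Xi)\sum_{T\subset S}\beta_T=\mathbb E[f(\Xi)e_S(\Xi)]$.

Now choose $H$ with $\alpha_T(H)=\beta_T\mathbb 1_{|T|=m}$, and let $B$ be the sum to be bounded. By (10) and (9),

$$B^2=\mathbb E[f(\Xi)H(\Xi)]^2\le\mathbb E[f(\Xi)^2]\cdot2^mm!\,B.\qquad∎$$

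### A.4 Approximation when few entries are observed

**Lemma 3.** *Let $\Xi$ be sparse, $\ell\ge0$ and $0<t\le1/(4\ell+5)$. For a function $f$, let $F(w)=\mathbb E[f(\Xi)\mid\Xi^t=w]$. There are $P,G\in\mathcal V_\ell$ such that $\mathbb E[G(\Xi^{t/2})\mid\Xi^t]=P(\Xi^t)$ and*

$$\mathbb E\big[(F-P)(\Xi^t)^2\big]\le4^{-\ell}\,\mathbb E[f(\Xi)^2],\qquad\mathbb E\big[G(\Xi^{t/2})^2\big]\le(9/4)^\ell\,\mathbb E[f(\Xi)^2].$$

*Proof.* Put $m=\ell+1$ and $\tau=t/(1-t)\le1/(4m)$. For any $H$, let $\bar H(z)=\mathbb E[H(z^t)]$. Since $\bar e_T=t^{|T|}e_T$, the map $H\mapsto\bar H$ is a bijection of $\mathcal V_\ell$.

Given $\Xi=z$, the indicators $\mathbb 1_{a\in\Xi^t}$, $a\in z$, are independent Bernoulli variables with parameter $t$. In the associated orthonormal product basis, the coefficient of $H(z^t)$ at $T\subset z$ is

$$(t(1-t))^{|T|/2}\,\mathbb E\big[\nabla_TH((z-T)^t)\big]=\tau^{-|T|/2}\,\nabla_T\bar H(z-T).$$

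Parseval's identity therefore gives

$$\mathbb E[H(\Xi^t)^2]=\sum_j\tau^{-j}I_j(\bar H).\tag{11}$$

*High orders.* For $T\subset z$ with $|T|=m$, the squared coefficients of $F(z^t)$ at the supersets of $T$ sum to

$$(t(1-t))^m\,\mathbb E\big[\nabla_TF((z-T)^t)^2\big]=t^m\,\mathbb E\big[\mathbb 1_{T\cap z^t=\emptyset}\,\nabla_TF(z^t)^2\big].$$

Every set of size at least $m$ contains such a $T$. Summing over $T$ and averaging over $z$, we obtain

$$\sum_{j\ge m}\tau^{-j}I_j(\bar F)\le t^m\sum_w\mu_t(w)\sum_{|T|=m}\mathbb P(T\subset\Xi_{t,w})\,\nabla_TF(w)^2.$$

By (3), $F(w+S)=\mathbb E[f(w+\Xi_{t,w})\mid S\subset\Xi_{t,w}]$. Thus $\nabla_TF(w)$ is the coefficient $\beta_T$ of Lemma 2 for the sparse process $\Xi_{t,w}$ and the function $f(w+\cdot)$. Hence

$$\sum_{j\ge m}\tau^{-j}I_j(\bar F)\le(2t)^m\,m!\ \mathbb E[f(\Xi)^2].\tag{12}$$

*Low orders.* Choose $P_0\in\mathcal V_\ell$ with $\alpha_T(\bar P_0)=\alpha_T(\bar F)$ for all $|T|\le\ell$, and put $H=F-P_0$. For $j\ge m$, we have $I_j(\bar H)=I_j(\bar F)$. For $j<m$, we have $A_j(\bar H)=0$, so Lemma 2 and $2m\tau\le1/2$ give

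$$\tau^{-j}I_j(\bar H)\le\tfrac12\,\tau^{-(j+1)}I_{j+1}(\bar H).$$

The terms with $j<m$ in (11) thus sum to at most the term with $j=m$. Using (12), $t\le1/(4m)$ and $m!/m^m\le2^{1-m}$,

$$\mathbb E[H(\Xi^t)^2]\le2(2t)^m\,m!\ \mathbb E[f(\Xi)^2]\le4^{-\ell}\,\mathbb E[f(\Xi)^2].$$

Let $P$ be the orthogonal projection of $F$ on $\mathcal V_\ell$ in $L^2(\mu_t)$. It approximates $F$ at least as well as $P_0$, and $\mathbb E[P(\Xi^t)^2]\le\mathbb E[f(\Xi)^2]$.

*Unbiased estimate.* Write $P=\sum_Tc_Te_T$ and set $G=\sum_T2^{|T|}c_Te_T$. Then $\mathbb E[G(\Xi^{t/2})\mid\Xi^t]=P(\Xi^t)$ and $\mathbb E[G(z^{t/2})]=\bar P(z)$. Applying (11) at the rates $t/2$ and $t$,

$$\mathbb E[G(\Xi^{t/2})^2]=\sum_{j\le\ell}\Big(\frac{2-t}t\Big)^jI_j(\bar P)\le\Big(\frac{2-t}{1-t}\Big)^\ell\,\mathbb E[P(\Xi^t)^2].$$

The last ratio is at most $9/4$ because $t\le1/5$. ∎

### A.5 Proof of Theorem 1

We may assume that $\mathbb EY=0$. Put $\sigma^2=\operatorname{Var}(Y)$ and $\ell=\lfloor\sqrt{\gamma k}/9\rfloor$, so that $\ell\le k$. Let $g$ be the difference between $\widetilde f^\star(\mathbf W^q)$ and its orthogonal projection on $\{h(\mathbf W^q):h\in\mathcal V_k\}$. Write $\|\cdot\|$ for the $L^2$ norm of a random variable. It suffices to prove that

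$$\|g\|\le2^{1-\ell}\sigma,\tag{13}$$

because $4^{1-\ell}\le16\cdot4^{-\sqrt{\gamma k}/9}$ and $(\log4)/9>1/7$. The case $\ell=0$ is trivial, so let $\ell\ge1$ and $t=1/(4\ell+5)$.

*First case: $q\le st$.* Then $\mathbf W^q$ is a thinning of the sparse process $\mathbf W^s$ at rate $q/s\le t$. Lemma 3 with $f=\mathbb E[Y\mid\mathbf W^s=\cdot\,]$ gives (13).

*Second case: $q>st$.* Define $u\in(0,q)$ by $q-u=st(1-u)$, and set

$$u'=(u+q)/2,\qquad v=u+s(1-u).$$

Condition on $\mathbf W^u=w$. The process $\Xi=\mathbf W^v-w$ is an $s$-thinning of $\mathbf W_{u,w}$, and is therefore sparse. Its thinnings at rates $t$ and $t/2$ are $\mathbf W^q-w$ and $\mathbf W^{u'}-w$. Apply Lemma 3 with $f(z)=\mathbb E[Y\mid\mathbf W^v=w+z]$, for which $F(z)=\widetilde f^\star(w+z)$.

Doing this for every $w$ gives a random variable $P$, which is a function of $(\mathbf W^u,\mathbf W^q)$, and a random variable $G$, which is a function of $(\mathbf W^u,\mathbf W^{u'})$. Averaging the bounds over $w$,

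$$\|\widetilde f^\star(\mathbf W^q)-P\|\le2^{-\ell}\sigma,\qquad\|G\|\le(3/2)^\ell\sigma,\qquad\mathbb E[G\mid\mathbf W^u,\mathbf W^q]=P.$$

The variable $g$ is a function of $\mathbf W^q$, and it is independent of $\mathbf W^u$ given $\mathbf W^{u'}$. Therefore

$$\mathbb E[gP]=\mathbb E[gG]=\mathbb E\big[\mathbb E[g\mid\mathbf W^{u'}]\,G\big].$$

Since $q-u'\ge stp/2$,

$$\int_{u'}^q\frac{(1-x)^\eta}x\,dx\ge\frac{st\,p^{1+\eta}}2=\frac\gamma{4(4\ell+5)}\ge\frac\gamma{36\ell}.$$

By (5) and $\gamma k\ge81\ell^2$,

$$\big\|\mathbb E[g\mid\mathbf W^{u'}]\big\|\le e^{-\gamma k/(72\ell)}\|g\|\le e^{-9\ell/8}\|g\|\le3^{-\ell}\|g\|.$$

Combining these bounds,

$$\|g\|^2=\mathbb E\big[g\,(\widetilde f^\star(\mathbf W^q)-P)\big]+\mathbb E[gP]\le\big(2^{-\ell}+3^{-\ell}(3/2)^\ell\big)\,\sigma\|g\|,$$

which is (13). ∎

### A.6 Proofs of Corollary 2 and Proposition 2

*Corollary 2.* Let $\Sigma$ be the covariance matrix of $\mathbf X$. When the observed coordinates are $S$, the Bayes predictor is $\mathbf x_S\mapsto\mathbb E f^\star(\Sigma_{\cdot S}\Sigma_{SS}^{-1}\mathbf x_S+\boldsymbol\xi_S)$, where the law of $\boldsymbol\xi_S$ does not depend on $\mathbf x_S$. Since $\Sigma^2\preceq\|\Sigma\|\Sigma$, we have $\|\Sigma_{\cdot S}\Sigma_{SS}^{-1}\|^2\le\|\Sigma\|\,\|\Sigma_{SS}^{-1}\|\le\kappa$. This predictor is thus $\sqrt\kappa L$-Lipschitz.

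Let $B$ be the smallest positive integer with $B^2\ge4\kappa L^2d/\varepsilon$. Cut $[-B,B]$ into intervals of length $1/B$ and add the two half-lines, so that $K=2B^2+2$. Round each observed value to a fixed finite endpoint of its bin. The mean squared change per coordinate is at most $B^{-2}+\mathbb E[X_j^4]B^{-2}=4B^{-2}$. Binning therefore raises the Bayes risk by at most $4\kappa L^2d/B^2\le\varepsilon$. Proposition 1 and Corollary 1 apply to the binned vector. ∎

*Proposition 2.* Let $f(\mathbf W)=\mathbb E[Y\mid\mathbf W]$, and let $h$ be the projection of $f$ on $\mathcal V_k$ under the law of $\mathbf W$. Then $\widetilde f^\star(\widetilde{\mathbf X})=\mathbb E[f(\mathbf W)\mid\widetilde{\mathbf X}]$ and $\mathbb E[(f-h)(\mathbf W)^2]\le\operatorname{Var}(Y)$. Apply (5) to $f-h$ with $v=1$ and $u=q$. The integral is at least $\gamma$. The sample size follows from (1). ∎

### A.7 Proof of Theorem 2

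*Weak dependence.* Given the observed coordinates and $Y$, the missing $X_j$ are independent with mean $\lambda Y/\sqrt d$. A function $h_j$ of a sign is affine; let $c_j$ be its slope. Given the observed coordinates, the law of total variance yields

$$\operatorname{Var}\Big(\sum_jh_j\Big)\le(1-\lambda^2/d+\lambda^2)\sum_jc_j^2,\qquad\mathbb E[h_j^2]\ge(1-\lambda^2/d)\,c_j^2.$$

As $\lambda^2/d\le1/2$, Assumption 2 holds with $\eta=2\lambda^2$.

*Reduction to a Hermite series.* Let $\mathbf X'$ be the zero-imputed vector. Bayes' formula gives

$$\widetilde f^\star=\tanh\Big(\operatorname{artanh}(\lambda/\sqrt d)\sum_jX_j'\Big).$$

Let $Q$ be the law that $\mathbf X'$ would have if the $X_j$ were independent uniform signs. By the inequality of arithmetic and geometric means, the density of the true law with respect to $Q$ satisfies

$$\frac12\sum_{y=\pm1}\prod_j\big(1+y\lambda x_j'/\sqrt d\big)\ge(1-\lambda^2/d)^{d/2}\ge e^{-\lambda^2}.$$

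Under $Q$, the $\zeta_j=X_j'/\sqrt q$ are i.i.d., bounded, centred and of unit variance. The statistic $S_m=\binom dm^{-1/2}\sum_{|T|=m}\prod_{j\in T}\zeta_j$ has unit norm and is orthogonal to $\mathcal V_{m-1}$ in $L^2(Q)$. The hypothesis of the theorem therefore implies

$$\mathbb E_Q[\widetilde f^\star S_m]^2\le e^{\lambda^2}A\,e^{-c\sqrt{m-1}}.$$

Let $d\to\infty$. The power sums of the $\zeta_j/\sqrt d$ converge in law to $(Z,1,0,0,\dots)$, where $Z$ is standard Gaussian. By Newton's identities, $(\widetilde f^\star,S_m)$ converges in law to $(\tanh(\lambda\sqrt qZ),H_m(Z))$, where $H_m$ is the normalized Hermite polynomial. The products $\widetilde f^\star S_m$ are bounded in $L^2(Q)$, so their expectations converge. The Hermite coefficients of $z\mapsto\tanh(\lambda\sqrt qz)$ are thus $O(e^{-c\sqrt m/2})$.

*Analytic continuation.* We conclude by a classical argument (Hille, 1940). From $H_m(z)=\mathbb E[(z+iZ)^m]/\sqrt{m!}$ and $\mathbb E|Z|^j\le\sqrt{j!}$, the binomial formula gives, for complex $z$,

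$$|H_m(z)|\le\sum_j\frac{m^{j/2}|z|^j}{j!}=e^{|z|\sqrt m}.$$

The Hermite series therefore converges locally uniformly on the disc $|z|<c/2$, and extends $\tanh(\lambda\sqrt qz)$ holomorphically to that disc. This function has a pole at $i\pi/(2\lambda\sqrt q)$. Hence $c\le\pi/(\lambda\sqrt q)=\pi\sqrt{2/(\eta q)}$. ∎

### A.8 Proof of Theorem 3

Let $\boldsymbol\xi$ be the vector of the $m$ signs. Put $N=\binom mk$ and $\chi_T(\boldsymbol\xi)=\prod_{i\in T}\xi_i$. For a standard Gaussian vector $\boldsymbol\theta\in\mathbb R^N$, set

$$f^\star=\operatorname{sign}\Big(\sum_{|T|=k}\theta_T\chi_T\Big),\qquad a_T=\mathbb E_{\boldsymbol\xi}[f^\star\chi_T].$$

Then $\|\mathbf a\|\le1$ and $\mathbb E\langle\mathbf a,\boldsymbol\theta\rangle=\mathbb E|\sum_T\theta_T\chi_T|=\sqrt{2N/\pi}$.

Let $\xi_i'=\xi_i$ if some copy of $\xi_i$ is observed, and $\xi_i'=0$ otherwise. Put $\rho=1-p^r$. The functions $\rho^{-k/2}\chi_T(\boldsymbol\xi')$ are orthonormal, and the coefficients of $\widetilde f^\star$ on them are $\rho^{k/2}a_T$. Write those of $\hat f$ as $\rho^{k/2}\hat a_T$. By Bessel's inequality, the excess risk averaged over $\boldsymbol\theta$ is at least $\rho^k\,\mathbb E\|\hat{\mathbf a}-\mathbf a\|^2$. Projecting $\hat{\mathbf a}$ on the unit ball only decreases this quantity, so we may assume that $\|\hat{\mathbf a}\|\le1$.

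The training covariates, their masks and any randomness of the procedure are independent of $\boldsymbol\theta$. Given these, $\hat{\mathbf a}$ depends only on the $n$ binary labels and takes at most $2^n$ values. The Gaussian maximal inequality gives $\mathbb E\langle\hat{\mathbf a},\boldsymbol\theta\rangle\le\sqrt{2n\log2}$. By the Cauchy–Schwarz inequality and $n\le N/16$,

$$\big(\mathbb E\|\hat{\mathbf a}-\mathbf a\|^2\big)^{1/2}\ge\frac{\mathbb E\langle\mathbf a-\hat{\mathbf a},\boldsymbol\theta\rangle}{\sqrt N}\ge\sqrt{\frac2\pi}-\sqrt{\frac{\log2}8}>\frac12.$$

Some value of $\boldsymbol\theta$ therefore gives an excess risk of at least $\rho^k/4$. ∎

## B Proof of Proposition 1

Conditioning on $\mathbf W^u=\mathbf w$ reweights the law of $\mathbf X$ by $\prod_j\mathbb P(W_j^u=w_j\mid X_j=x_j)$. The $W_j$ remain independent given $\mathbf X$, each depending only on $X_j$. By the law of total variance, it suffices to prove that the reweighted law satisfies

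$$\operatorname{Var}\Big(\sum_jh_j(X_j)\Big)\le(1+\eta)\sum_j\operatorname{Var}h_j(X_j)\tag{14}$$

for all bounded $h_j$.

*Case 1.* The blocks remain independent, and the Cauchy–Schwarz inequality within each block gives (14).

*Case 2.* The reweighted law is again Markov. Its transition densities are proportional to $k_j(x,y)b_j(y)$, where $k_j$ is the original density and $b_j\ge0$. Each kernel can thus be written $\delta\nu+(1-\delta)R$, for a probability measure $\nu$ and a kernel $R$. It follows that

$$\operatorname{Var}\mathbb E[h(X_{j+1})\mid X_j]=(1-\delta)^2\operatorname{Var}Rh(X_j)\le(1-\delta)\operatorname{Var}h(X_{j+1}).$$

The correlation between $h_i(X_i)$ and $h_j(X_j)$ is therefore at most $(1-\delta)^{|i-j|/2}$ in absolute value. Bounding the largest eigenvalue of the correlation matrix by its largest absolute row sum gives (14).

*Cases 3 and 4.* We follow Bauerschmidt and Bodineau (2019). We use the inequality of Brascamp and Lieb (1976): a density $e^{-V}$ on a convex set, with $\nabla^2V\succeq cI$, satisfies $\operatorname{Var}\phi\le c^{-1}\mathbb E\|\nabla\phi\|^2$.

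In both cases, the reweighted law is proportional to $e^{\mathbf x^\top J\mathbf x/2}\prod_j\nu_j'(dx_j)$, where $J\succeq0$, every exponential tilt of $\nu_j'$ has variance at most $v$, and $v\|J\|<1$. In case 3, take $v=1$. In case 4, take $v=\lambda_{\min}(\Sigma)$ and $J=v^{-1}I-\Sigma^{-1}$. Then $\nu_j'$ is a Gaussian law of variance $v$ restricted to an interval, and $v\|J\|=1-1/\kappa$.

Let $\mathbf Z=J^{1/2}\mathbf X+\mathbf G$, where $\mathbf G$ is an independent standard Gaussian vector. Given $\mathbf Z=\mathbf z$, the $X_j$ are independent, and their laws are the $\nu_j'$ tilted by $(J^{1/2}\mathbf z)_j$. The negative log-density of $\mathbf Z$ has Hessian

$$I-J^{1/2}\operatorname{Cov}(\mathbf X\mid\mathbf z)J^{1/2}\succeq(1-v\|J\|)I.$$

The gradient of $\mathbf z\mapsto\mathbb E[\sum_jh_j\mid\mathbf z]$ is $J^{1/2}\big(\operatorname{Cov}(h_j,X_j\mid\mathbf z)\big)_j$. Its squared norm is at most $v\|J\|\sum_j\operatorname{Var}(h_j\mid\mathbf z)$. The law of total variance and the Brascamp–Lieb inequality then give

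$$\operatorname{Var}\Big(\sum_jh_j\Big)\le\Big(1+\frac{v\|J\|}{1-v\|J\|}\Big)\sum_j\mathbb E\operatorname{Var}(h_j\mid\mathbf Z)\le\frac1{1-v\|J\|}\sum_j\operatorname{Var}h_j,$$

which is (14). ∎
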